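# A Minimax Theory for Injected White Noise: Gradient Methods Cannot Avoid Exponentially Favoring Flat Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion theory of Xie, Sato and Sugiyama contrasts two kinds of noise. Hessian-dependent noise favors flat minima exponentially, while Gradient Descent (GD) with injected white noise favors them only polynomially. The second statement is derived in continuous time. We determine exactly how far it extends to algorithms. Let $\eta$ be the learning rate, $D$ the temperature, $\Delta L$ the loss barrier, and $\beta\le1/\eta$ a bound on the Hessian. As $D\to0$, the escape time is $\exp((V+o(1))/D)$, and we prove that
$$(1-\eta\beta/4)\,\Delta L\le V<\Delta L$$
in every dimension. Both constants are optimal. White noise can therefore favor a flat valley exponentially over an equally deep one, and it can even favor the worse minimum. We then prove that better integrators do not help. Every local, consistent method with $q$ gradient evaluations per step, however adaptive or randomized, has a worst-case preference exponent of at least $\eta\beta\Delta L/(4qD)$. Taking $q$ plain steps of size $\eta/q$ attains this value, so GD with white noise is exactly minimax optimal.

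## 1 Introduction

Noisy gradient methods often end in flat regions of the loss landscape, and escape problems are a standard way to ask why. Xie et al. (2021) locate the cause in the noise covariance. In their theory, a covariance proportional to the Hessian puts curvature into the exponent of the escape time. White noise leaves curvature in the prefactor. Later work uses the same contrast (Yang et al., 2026).

For the Langevin diffusion, the white-noise half of this picture is a theorem. Bovier et al. (2004) proved the Eyring–Kramers formula, and Wang and Zhu (2026) extended it to singular wells. Less is known for algorithms. Nguyen et al. (2019) gave step-size conditions under which discrete and continuous exit times are close. Azizian et al. (2024) described minima selection as the learning rate tends to zero. For a fixed step, Kifer (1990) developed a discrete-time version of the theory of Freidlin and Wentzell (2012). Talkner et al. (1987) and Reimann and Talkner (1991, 1995) analyzed escape rates and invariant densities of one-dimensional noisy maps, whose exponents need not equal the continuous-time ones.

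However, the fixed-step theory leaves the exponent as the value of a variational problem. To our knowledge, the literature does not determine its possible range, or whether a better discretization can restore the polynomial law. We settle both questions, with four contributions:

- Every positive learning rate strictly lowers the barrier, in any dimension and with no condition on the Hessian.
- For $\eta\le1/\beta$, the barrier drops by at most the fraction $\eta\beta/4$. This fraction is optimal.
- Every local, consistent method with $q$ gradients per step loses the fraction $\eta\beta/(4q)$ in the worst case. Plain GD with white noise matches this lower bound.
- White noise can favor a minimum whose excess loss is any fraction below $\eta\beta/4$ of the larger barrier. No other fraction is possible.

## 2 Injected White Noise and Discrete Dynamics

Let $L:\mathbb R^d\to\mathbb R$ be the loss. We call it $\beta$-smooth if $\nabla L$ is $\beta$-Lipschitz. GD with injected white noise is
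$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\sqrt{2\eta D}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I).\tag{1}$$

**The diffusion prediction.** Theorem 3.1 of Xie et al. (2021) concerns the continuous-time version of (1). For a minimum $a$ and a saddle $b$, it gives the mean escape time
$$\frac{2\pi}{|H_{be}|}\sqrt{\frac{-\det H_b}{\det H_a}}\ \exp\Big(\frac{\Delta L}{D}\Big).\tag{2}$$
Here $H_a$ and $H_b$ are the Hessians, $H_{be}$ is the negative eigenvalue of $H_b$, and $\Delta L=L(b)-L(a)$.

**The cost of a path.** The transition density of (1) is $(4\pi\eta D)^{-d/2}e^{-c(x,y)/D}$, where
$$c(x,y)=\frac{|y-x+\eta\nabla L(x)|^2}{4\eta}.$$
A *chain* is a finite sequence $x_0,\dots,x_N$, and its cost is $\sum_t c(x_t,x_{t+1})$. Let $V(x,y)$ be the infimum of the costs of chains from $x$ to $y$.

**General gradient methods.** Fix integers $q,m\ge1$ and a constant $\Lambda\ge1$. At step $t$, a *$q$-gradient method* draws a fresh $\zeta_t\sim\mathcal N(0,I_{md})$, whose first $d$ coordinates are $\xi_t$. It queries $\nabla L$ at points $y_{t,1},\dots,y_{t,q}$, forms a vector $\hat g_t$, and sets
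$$\theta_{t+1}=\theta_t-\eta\hat g_t+\sqrt{2\eta D}\,\xi_t .$$
The queries and $\hat g_t$ may depend measurably on $D$, $\theta_0$, private randomness, and all draws and answers so far. We require two conditions, on every $\beta$-smooth loss:
$$|y_{t,j}-\theta_t|\le\Lambda\big(\eta|\nabla L(\theta_t)|+\sqrt{2\eta D}\,|\zeta_t|\big)\qquad\text{(locality)},$$
$$|\hat g_t-\nabla L(\theta_t)|\le\Lambda\max_j|\nabla L(y_{t,j})-\nabla L(\theta_t)|\qquad\text{(consistency)}.$$

For $\eta\beta\le1$ and suitable constants, this class contains (1), the explicit stochastic Runge–Kutta methods with Gaussian stages, and the overdamped form of the randomized midpoint method (Shen and Lee, 2019). It also contains $q$ consecutive steps of (1) with learning rate $\eta/q$. For that method, Grönwall's inequality allows $m=q$ and $\Lambda=3$.

## 3 Discrete Escape Theory

We use the two-valley setting of Xie et al. (2021).

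**Assumption 1 (Smoothness).** The loss is $C^2$ and $\beta$-smooth, and $\kappa:=\eta\beta\le1$. As $|\theta|\to\infty$, $L(\theta)\to\infty$ and $|\nabla L(\theta)|$ stays bounded away from zero.

**Assumption 2 (Two Valleys).** There are exactly three critical points, all nondegenerate: minima $a_1,a_2$ and a saddle $b$. A gradient flow line runs from $b$ to each $a_i$.

Valley $i$ is the set $\Omega_i$ of points from which noiseless GD converges to $a_i$. In one dimension, the valleys are the two open half-lines on either side of $b$. The *loss barrier* and the *effective barrier* are
$$\Delta L_i=L(b)-L(a_i),\qquad V_i=V(a_i,b).$$
Start at $a_i$, and let $T_i$ be the first iteration outside $\Omega_i$. The mean escape time and the escape rate are
$$\tau_i=\mathbb E\,T_i,\qquad \gamma_i=\sup_{n\ge1}\frac{\mathbb P(T_i\le n)}{n}.$$
Finally, let $G_i$ be the closed ball about $a_i$ of a fixed radius $\rho$, with $0<\rho^2\le\eta\min_i\Delta L_i$.

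**Proposition 1.** *Under Assumptions 1 and 2, the iteration (1) has a unique stationary law $\pi$ for small $D$. As $D\to0$ with $\eta$ fixed,*
$$D\log\tau_i\to V_i,\qquad D\log\gamma_i\to-V_i,\qquad D\log\frac{\pi(G_2)}{\pi(G_1)}\to V_2-V_1 .$$

This is classical in substance (Kifer, 1990). Appendix A.1 proves the form we need. The new results follow.

**Escape paths.** In continuous time, the cheapest escape climbs a gradient flow line and costs exactly $\Delta L$. A chain only samples this line, and the sampling errors can have either sign. The first theorem shows that the sample points can always be chosen to make the climb cheaper.

**Theorem 3.1 (Finite Steps Lower Every Barrier).** *Let $L$ be any $C^1$ function and let $\eta>0$ be arbitrary. Let $\Gamma:[0,\ell]\to\mathbb R^d$ be a 1-Lipschitz curve with $\nabla L(\Gamma(0))=0$. Then*
$$V(\Gamma(0),\Gamma(\ell))<\int_0^\ell|\nabla L(\Gamma(x))|\,dx$$
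*whenever the integral is positive. In particular, $V_i<\Delta L_i$ under Assumptions 1 and 2.*

The second theorem limits the saving.

**Theorem 3.2 (The Quarter Law).** *Let $L$ be $\beta$-smooth with $\eta\beta\le1$. For any two critical points $a$ and $b$,*
$$V(a,b)\ge\Big(1-\frac{\eta\beta}{4}\Big)\big(L(b)-L(a)\big).$$

The proofs are in Appendices A.2 and A.3.

**A lower bound for all gradient methods.** One might hope to remove the distortion with a higher-order or randomized integrator. Our main result rules this out.

**Theorem 3.3 (No Gradient Method Is Neutral).** *Fix $\eta,\beta$ with $\eta\beta\le1$, constants $q,m,\Lambda$, depths $\Delta L_1,\Delta L_2>0$, and $\varepsilon>0$. There are $D_0>0$ and a finite family $\mathcal F$ of $C^\infty$ losses on $\mathbb R$ with the following properties.*

1. *Every $L\in\mathcal F$ satisfies Assumptions 1 and 2, has the given depths, and has $L''(a_1)=L''(a_2)$.*
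2. *For every $q$-gradient method and every $D\le D_0$, some $L\in\mathcal F$ has*
$$\gamma_1\ge\exp\Big[-\Big(1-\frac{\eta\beta}{4q}+\varepsilon\Big)\frac{\Delta L_1}{D}\Big],\qquad \gamma_2\le\exp\Big[-(1-\varepsilon)\frac{\Delta L_2}{D}\Big].$$

The proof is in Appendix A.4. In the construction, Valley 2 has very small curvature throughout.

For equal depths $\Delta L$, formula (2) assigns the two valleys identical escape times. The theorem instead gives
$$\frac{\gamma_1}{\gamma_2}\ge\exp\Big[\Big(\frac{\eta\beta}{4q}-2\varepsilon\Big)\frac{\Delta L}{D}\Big].$$
Conversely, take $q$ plain steps of size $\eta/q$. By Theorems 3.1 and 3.2, both effective barriers then lie in $[(1-\eta\beta/(4q))\Delta L,\ \Delta L)$, in every dimension. So for $m\ge q$ and $\Lambda\ge3$,
$$\boxed{\ \min_{q\text{-gradient methods}}\ \sup_L\ \limsup_{D\to0}\ \frac{D}{\Delta L}\Big|\log\frac{\gamma_1}{\gamma_2}\Big|=\frac{\eta\beta}{4q}\ }\tag{3}$$
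where the supremum is over one-dimensional losses of equal depths that satisfy Assumptions 1 and 2.

**Minima selection.** Xie et al. (2021) vary sharpness by replacing $L(\theta)$ with $L(\sqrt k\,\theta)$. This multiplies the Hessians by $k$ and preserves the loss barriers. Write $\tau_i(k)$ for the resulting escape time. Formula (2) predicts $\tau_i(k')/\tau_i(k)=k/k'$.

**Proposition 2.** *Under Assumptions 1 and 2, the iteration (1) has the following properties as $D\to0$.*

1. *For every $k\in(0,1]$ and all sufficiently small $k'>0$, the ratio $\tau_i(k')/\tau_i(k)$ grows exponentially in $1/D$.*
2. *If both depths equal $\Delta L$, then $\lim D\,|\log(\pi(G_2)/\pi(G_1))|<\eta\beta\Delta L/4$. The constant $1/4$ is optimal.*
3. *If $L(a_2)-L(a_1)\ge(\eta\beta/4)\Delta L_1$, then $\pi(G_2)/\pi(G_1)$ is exponentially small. For every $r\in[0,\eta\beta/4)$, there is a loss with $L(a_2)-L(a_1)=r\,\Delta L_1$ on which this ratio is exponentially large.*

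The proof is in Appendix A.5.

## 4 Analysis of an Explicit Landscape

A short calculation shows where the constant comes from. Take $\eta=1$, and suppose that on a long slope
$$L'(x)=1-\frac\kappa2+\kappa\,\mathrm{dist}(x,\mathbb Z).$$
Consider the chain that visits consecutive integers. Each step has
$$L(n+1)-L(n)=1-\frac\kappa4,\qquad c(n,n+1)=\frac{(2-\kappa/2)^2}{4}=\Big(1-\frac\kappa4\Big)^2 .$$
The chain lands only where the slope is gentlest, and it never pays for the steeper parts in between. Its cost per unit of loss is $1-\kappa/4$. By Theorem 3.2, no landscape in any dimension offers a better ratio between critical points.

With $q$ queries per step, the unseen gaps have average length $1/q$. A gap of that length can hide a rise of $\kappa/(4q^2)$, which adds up to $\kappa/(4q)$ per step. Randomizing the queries does not help. It changes the probability of missing the hidden rises by a factor independent of $D$, whereas the gain from missing them is exponential in $1/D$.

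## 5 Discussion

**Hessian-dependent noise is not needed for an exponential preference.** SGD with batch size $B$ on the sample losses $L(\theta)+\sigma\langle x,\theta\rangle$, with $x\sim\mathcal N(0,I)$, is exactly (1) with $D=\eta\sigma^2/(2B)$. Its noise carries no information about the Hessian. Yet as $B\to\infty$, its preference exponent between equally deep valleys can come arbitrarily close to $B\beta\Delta L/(2\sigma^2)$.

**The relevant flatness belongs to the whole valley.** The minima in Theorem 3.3 have equal Hessians and share one saddle. Hence no formula in $H_a$, $H_b$, $\Delta L$ and $\eta$ can give the escape exponent of (1).

**Loss values remove the stationary bias.** A Metropolis correction preserves the Gibbs law (Roberts and Tweedie, 1996), so it has no exponential preference between equally deep valleys. It evaluates $L$ itself, and so it sees the rises that gradient queries miss.

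**Scope.** All limits take $D\to0$ at a fixed learning rate. They do not contradict (2) as a statement about the diffusion. We do not determine the optimal constant for $1<\eta\beta<2$, and our class of methods does not include momentum. For general methods, Theorem 3.3 concerns escape rates only, because such methods need not have a stationary law.

## 6 Conclusion

The polynomial law for white noise holds for the diffusion and fails at every fixed learning rate $\eta\le1/\beta$. Finite steps lower every barrier, by a fraction of at most $\eta\beta/4$, and sufficiently flat valleys lose the least. For a given number of gradient evaluations, no local and consistent method has a smaller worst-case preference than plain GD with white noise.

## Appendix A: Proofs

Replacing $(L,\eta,D)$ with $(\eta L,1,\eta D)$ leaves the dynamics unchanged and multiplies all costs and loss differences by $\eta$. In Appendices A.2–A.4 we therefore take $\eta=1$, so that $\beta=\kappa$.

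### A.1 Proof of Proposition 1

Throughout, $j$ denotes the valley other than $i$.

**Step 1: the valleys.** Smoothness and $\beta\le1/\eta$ give
$$L(y)-L(x)+\frac\eta2|\nabla L(x)|^2\le2c(x,y).\tag{4}$$
Let $F(x)=x-\eta\nabla L(x)$. By (4), every orbit of $F$ is bounded and its gradients tend to zero. So the orbit of $x$ converges to one of the three critical points, say $z$, and $V(x,z)=0$.

Each $a_i$ attracts nearby orbits, so $\Omega_1$ and $\Omega_2$ are open and disjoint. A point of $\partial\Omega_i$ lies in neither, so its orbit converges to $b$. That orbit stays in $\overline{\Omega_i}$. Hence $b\in\overline{\Omega_i}$, and $V(b,a_i)=0$. It follows that, for all $x$,
$$V(x,a_j)\le V_i,\qquad \min\{V(x,a_1),V(x,a_2)\}=0.\tag{5}$$

Suppose a chain from $a_i$ first leaves $\Omega_i$ by a step $x\to x'$. The segment from $F(x)\in\Omega_i$ to $x'$ meets $\partial\Omega_i$ at some $z$. We have $c(x,z)\le c(x,x')$ and $V(z,b)=0$. Thus
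$$V(a_i,y)\ge V_i\qquad\text{for all }y\notin\Omega_i.\tag{6}$$
By (4), $V_i\ge\Delta L_i/2$. On $G_i$ we have $V(a_i,\cdot)\le\rho^2/(4\eta)\le V_i/2$, so $G_i\subset\Omega_i$.

**Step 2: escape is not faster.** Fix a small $\varepsilon>0$ and set
$$S=(1-\varepsilon)V(a_i,\cdot)+\frac\varepsilon2\big(L-L(a_i)\big),\qquad W=e^{(1-\varepsilon)S/D}.$$
By (4), $S\le V(a_i,\cdot)$, and
$$S(y)-S(x)\le c(x,y)-\frac{\varepsilon\eta}{4}|\nabla L(x)|^2 .$$
Since $c(\theta_0,\theta_1)=D|\xi_0|^2/2$,
$$\mathbb E_xW(\theta_1)\le W(x)\,\varepsilon^{-d/2}\exp\Big(-\frac{\varepsilon(1-\varepsilon)\eta|\nabla L(x)|^2}{4D}\Big).$$
The right side is at most $W(x)$ unless $x$ is within $O(\sqrt D)$ of a critical point.

Let $Y=\{V(a_i,\cdot)\ge V_i-\varepsilon\}$. By (6), $Y$ contains the complement of $\Omega_i$. It also contains neighborhoods of $z=b$ and $z=a_j$, because $c(x,z)\to0$ as $x\to z$. Within $O(\sqrt D)$ of $a_i$, we have $S\le O(D)$. So for small $D$,
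$$\mathbb E_xW(\theta_1)\le W(x)+C_\varepsilon\qquad(x\notin Y).$$
On $Y$ we have $W\ge e^{(V_i-C\varepsilon)/D}$, with $C$ independent of $\varepsilon$. Optional stopping gives
$$\mathbb P_x(T_i\le n)\le\big(W(x)+C_\varepsilon n\big)\,e^{-(V_i-C\varepsilon)/D}.$$
Here $W(a_i)=1$, and $W\le e^{V_i/(2D)}$ on $G_i$. Hence $\gamma_i\le e^{-(V_i-o(1))/D}$, and $\mathbb E_xT_i\ge e^{(V_i-o(1))/D}$ uniformly on $G_i$.

**Step 3: escape is not slower.** Let $K$ be a closed ball with $G_1$, $G_2$ and $b$ in its interior. For $x\in K$, use (5) to choose a chain to $a_j$ of cost at most $V_i+\varepsilon$. Integrate the transition densities over a thin tube around it. For small $D$, the iteration started near $x$ then reaches $G_j$ with probability at least $e^{-(V_i+2\varepsilon)/D}$. By compactness, finitely many chains cover all starting points in $K$.

In particular, $\gamma_i\ge e^{-(V_i+o(1))/D}$. Chains can be padded with copies of $a_j$ at no cost. So the limit for $\gamma_i$ is unchanged if only every $q$-th iterate is observed, as needed for (3).

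By (4),
$$\mathbb E_xL(\theta_1)\le L(x)-\frac\eta2|\nabla L(x)|^2+dD .$$
For small $D$, this drift is uniformly negative outside $K$. After a failed attempt, the iteration therefore returns to $K$ in bounded mean time. Repeating attempts shows that the mean hitting time of $G_j$ from $K$ is at most $e^{(V_i+o(1))/D}$. This proves the limit for $\tau_i$.

The same argument, with the second part of (5), bounds the mean return time to $G=G_1\cup G_2$ by $e^{o(1/D)}$.

**Step 4: the stationary law.** The drift condition and the positive continuous transition density give a unique stationary law (Meyn and Tweedie, 2009). Its restriction to $G$ is invariant for the kernel $Q$ of successive visits to $G$.

For $x\in G_i$, let $N_i(x)$ be the mean number of visits to $G_i$ before hitting $G_j$. By Steps 2 and 3, $N_i=e^{(V_i+o(1))/D}$ uniformly. Integrate the identity $N_i=1+Q(N_i\mathbf 1_{G_i})$ over $G_i$ and use invariance:
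$$\pi(G_i)=\int_{G_j}\pi(dx)\int_{G_i}Q(x,dy)\,N_i(y).$$
The flux $\int_{G_j}\pi(dx)\,Q(x,G_i)$ is the same in both directions. Taking the ratio gives the last limit. ∎

### A.2 Proof of Theorem 3.1

We build a semiconcave upper bound for the cost along $\Gamma$. We then use that bound as the variable of integration, which exposes a square. Put $g(x)=|\nabla L(\Gamma(x))|$ and $I=\int_0^\ell g$.

**Step 1: reduction to one dimension.** Let $f(x)=\sup_{x'\le x}V(\Gamma(0),\Gamma(x'))$. For $x\le y$, the triangle inequality gives $c(\Gamma(x),\Gamma(y))\le(y-x+g(x))^2/4$. Since $f$ is nondecreasing, it follows that
$$f(y)\le U(y):=\inf_{x\in[0,\ell]}\Big[f(x)+\frac14\big(y-x+g(x)\big)_+^2\Big].$$
The function $U$ is nondecreasing and Lipschitz, and $U(y)-y^2/4$ is concave. Taking $x=0$ gives $0\le U(y)\le y^2/4$. Since $f\le U$, we also have $U(y)-U(x)\le(y-x+g(x))^2/4$ for $x\le y$. Equivalently,
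$$g(x)\ge2\sqrt{U(y)-U(x)}-(y-x)\qquad(x\le y).\tag{7}$$
It suffices to prove $A:=U(\ell)<I$. We may assume $A>0$.

**Step 2: a monotone quantity.** Let $p\ge0$ be the right derivative of $U$, so $p(0)=0$. Concavity of $U(y)-y^2/4$ gives $p(z)\ge(p(y)-(y-z)/2)_+$ for $z\le y$. Integrating over $z\in[x,y]$,
$$U(y)-U(x)\ge p(y)^2-\Big(p(y)-\frac{y-x}2\Big)_+^2\ge p(y)^2-p(x)^2 .$$
So $U-p^2$ is nondecreasing. In particular, $p^2\le U$.

Fix $x$ with $p(x)>0$, so that $U(z)>U(x)$ for $z>x$. The right side of (7) equals
$$\int_x^y\Big(\frac{p(z)}{\sqrt{U(z)-U(x)}}-1\Big)dz .$$
The integrand is positive exactly when $U(z)-p(z)^2<U(x)$. By monotonicity, this holds on an initial interval of $(x,\ell)$. Choosing $y$ at the end of that interval gives
$$g(x)\ge\int_x^\ell\Big(\frac{p(z)}{\sqrt{U(z)-U(x)}}-1\Big)_+dz.\tag{8}$$

**Step 3: change of variables.** The map $U$ is injective on $\{p>0\}$, and it pushes $p(x)\,dx$ forward to Lebesgue measure on $[0,A]$. So $\nu(U(x))=1/p(x)$ defines a finite positive function $\nu$ almost everywhere on $(0,A)$. For $s>0$, set
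$$\psi_s(h)=\big(s^{-1/2}-\nu(h)\big)_+\quad\text{on }(0,A),\qquad\psi_s=0\quad\text{elsewhere}.$$
Since $p^2\le U$, we have $\nu(h)\ge h^{-1/2}$. Thus $\psi_s(h)=0$ for $h\le s$.

Integrate (8) over $\{p>0\}$, and substitute $h=U(z)$ and $h-s=U(x)$:
$$I\ge\int_0^A\!\int_s^A\nu(h-s)\,\psi_s(h)\,dh\,ds.\tag{9}$$
On the other hand, $\int_0^\infty v\,(s^{-1/2}-v)_+\,ds=1$ for every $v>0$. Therefore
$$A=\int_0^A\!\int_s^A\nu(h)\,\psi_s(h)\,dh\,ds.\tag{10}$$

**Step 4: the square.** We always have $\nu(h-s)\ge s^{-1/2}-\psi_s(h-s)$. Where $\psi_s(h)>0$, we have $\nu(h)=s^{-1/2}-\psi_s(h)$. Hence
$$\big(\nu(h-s)-\nu(h)\big)\psi_s(h)\ge\big(\psi_s(h)-\psi_s(h-s)\big)\psi_s(h).$$
Subtract (10) from (9), and use the translation invariance of the $L^2(\mathbb R)$ norm:
$$I-A\ge\frac12\int_0^A\!\int_{\mathbb R}\big(\psi_s(h)-\psi_s(h-s)\big)^2\,dh\,ds .$$
For all small $s$, the function $\psi_s$ is nonzero in $L^2$ and has compact support, so it differs from its translate. Thus $I>A$.

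For the last claim, let $\Gamma$ run along the flow line from $a_i$ to $b$ at unit speed. This line has finite length because its endpoints are nondegenerate. Along it, $I=\Delta L_i$. ∎

### A.3 Proof of Theorem 3.2

We use the interpolation inequality for smooth nonconvex functions of Taylor et al. (2017). Abbaszadehpeivasti et al. (2022) used the same inequality to obtain exact rates for noiseless GD.

**Step 1: interpolation.** For two points $x$ and $y$, put
$$s=y-x,\qquad\bar g=\tfrac12\big(\nabla L(x)+\nabla L(y)\big),\qquad r=\nabla L(y)-\nabla L(x).$$
The function $\phi=L+\kappa|\cdot|^2/2$ is convex and $2\kappa$-smooth. It therefore satisfies
$$\phi(x)\ge\phi(y)-\langle\nabla\phi(y),s\rangle+\frac{|r+\kappa s|^2}{4\kappa}.$$
Expanding gives
$$L(y)-L(x)\le\langle\bar g,s\rangle+\frac\kappa4|s|^2-\frac{|r|^2}{4\kappa}.$$

**Step 2: a potential.** Define
$$S=L-\frac{|\nabla L|^2}{4-2\kappa}.$$
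Since $|\nabla L(y)|^2-|\nabla L(x)|^2=2\langle\bar g,r\rangle$,
$$S(y)-S(x)\le R:=\langle\bar g,s\rangle+\frac\kappa4|s|^2-\frac{|r|^2}{4\kappa}-\frac{\langle\bar g,r\rangle}{2-\kappa}.$$
Also $4c(x,y)=|s+\bar g-r/2|^2$. Comparing coefficients verifies the identity
$$4c(x,y)-(4-\kappa)R=\Big|\Big(1-\frac\kappa2\Big)s-\bar g-\frac{r}{2-\kappa}\Big|^2+\frac{(1-\kappa)(4-\kappa)}{\kappa(2-\kappa)^2}\,|r|^2 .$$
For $\kappa\le1$ the right side is nonnegative. Hence
$$c(x,y)\ge\Big(1-\frac\kappa4\Big)\big(S(y)-S(x)\big).$$
Sum this along a chain from $a$ to $b$. Since $S=L$ at critical points, the theorem follows. ∎

### A.4 Proof of Theorem 3.3

Hiding bumps between query points is a classical device in lower bounds for numerical integration (Novak, 1988). Here we apply it to the queries made during a rare escape.

The rescaling $L\mapsto u^2L(\cdot/u)$, $D\mapsto u^2D$ preserves smoothness and the class of methods. So we only need to match the ratio $\Delta L_2/\Delta L_1$. Put
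$$\lambda=1-\frac{\kappa}{4q},\qquad g_*=1-\frac{\kappa}{2q}=2\lambda-1,\qquad w_t=\sqrt{2D}\,\zeta_t .$$
Let $\delta\le\kappa$ be the reciprocal of a large integer. Constants in $O(\delta)$ depend only on $\kappa$, $q$ and $\Lambda$.

**Step 1: a base loss.** Set
$$\ell=\delta^{-3},\qquad a_1=0,\qquad b=\ell+2\delta^{-2},\qquad J=[\delta^{-2},\ \delta^{-2}+\ell).$$
Choose a smooth function $g_0$ with $|g_0'|\le\delta$ such that:

- $g_0=g_*$ on $J$, and $0<g_0\le g_*$ on $(0,b)$;
- its only zeros are simple zeros at $0$, $b$ and some $a_2>b$, with $g_0'(0)=g_0'(a_2)$;
- it is affine with positive slope near $\pm\infty$.

Let $L_0'=g_0$. The depth $-\int_b^{a_2}g_0$ of Valley 2 can be given any positive value without changing $g_0$ on $[0,b]$. We fix it at the end of Step 2.

**Step 2: the family.** Put
$$N=\Big\lceil\frac{b}{1-5\Lambda^2\delta}\Big\rceil=(1+O(\delta))\ell,\qquad n_*=qN+\delta\ell .$$
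Divide $J$ into half-open cells of length $\delta$. A *marking* is a set of at most $n_*$ cells that includes every $\delta^{-2}$-th cell. There are $\delta\ell$ of these compulsory cells. The unmarked cells form at most $n_*+1$ gaps. Each gap has length at most $1/\delta$, and their total length is at least $\ell-\delta n_*$.

The interior of a gap of length $u$ supports a smooth nonnegative bump with slope at most $\kappa$ in absolute value and integral $(1-\delta)\kappa u^2/4$. By the Cauchy–Schwarz inequality, these integrals sum to at least
$$M:=(1-\delta)\frac{\kappa(\ell-\delta n_*)^2}{4(n_*+1)}=\Big(\frac{\kappa}{4q}+O(\delta)\Big)\ell .$$
Scale the bumps down so that their sum $\varphi$ has integral exactly $M$. Then $0\le\varphi\le1/\delta$. Define $L$ by $L'=g_0+\varphi$, and let $\mathcal F$ contain one such loss for each marking.

Since $g_0'=0$ on $J$, every $L\in\mathcal F$ is $\kappa$-smooth. All have the same critical points, and all have
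$$\Delta L_1=\int_0^bg_0+M=(\lambda+O(\delta))\ell .$$
Now choose the depth of Valley 2 to give the required ratio. This proves part 1.

**Step 3: escape from Valley 1.** Run the method on $L_0$ from $a_1$. Let $E$ be the event that $|w_t-2\lambda e_1|\le\delta$ for all $t<N$, where $e_1$ is the first coordinate vector of $\mathbb R^m$. For small $D$,
$$\mathbb P(E)\ge\exp\Big(-\frac{N(2\lambda+\delta)^2}{4D}\Big)=\exp\Big(-\frac{(\lambda+O(\delta))\Delta L_1}{D}\Big).$$
On $E$ we have $|w_t|\le3$. While $\theta_t\in[0,b)$, locality and consistency give $|\hat g_t-g_0(\theta_t)|\le4\Lambda^2\delta$. Therefore
$$\theta_{t+1}-\theta_t\ge2\lambda-\delta-g_*-4\Lambda^2\delta\ge1-5\Lambda^2\delta .$$
So on $E$ the method reaches $[b,\infty)$ within $N$ steps.

Any run makes at most $qN$ queries in those steps. Hence some marking covers all of its queries that lie in $J$. Let $Z$ be the number of markings. By the union bound, there is one marking for which, with probability at least $\mathbb P(E)/Z$, the event $E$ occurs and no query falls in an unmarked cell.

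Let $L$ be the loss of that marking, and run the method on $L$ with the same randomness. On the event just described, induction over the queries shows that both runs receive the same answers and coincide. Thus, on $L$,
$$\gamma_1\ge\frac{\mathbb P(E)}{NZ}\ge\exp\Big(-\frac{(\lambda+O(\delta))\Delta L_1}{D}\Big)$$
for small $D$, because $N$ and $Z$ do not depend on $D$.

**Step 4: escape from Valley 2.** Take any $L\in\mathcal F$ and any $\theta\ge b$. The bumps have height at most $1/\delta$ and lie at distance at least $\delta^{-2}$ from $\theta$. Hence
$$|L'(y)-L'(\theta)|\le2\delta|y-\theta|\qquad\text{for all }y .$$
While $\theta_t\ge b$, write $g_t=L'(\theta_t)$. Locality and consistency give
$$|\hat g_t-g_t|\le2\Lambda^2\delta\,(|g_t|+|w_t|).$$

Let $\bar L(x)=L(\max\{x,b\})-L(a_2)$. Its derivative is $\delta$-Lipschitz, so
$$\bar L(\theta_{t+1})-\bar L(\theta_t)\le|g_t||w_t|-g_t^2+O(\delta)\big(g_t^2+|w_t|^2\big)\le(1+C\delta)\frac{|w_t|^2}{4}-\delta g_t^2,$$
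where $C$ depends only on $\Lambda$. Set $\mu=(1-\delta)/(1+C\delta)$ and $W=e^{\mu\bar L/D}$. Since $|w_t|^2/4=D|\zeta_t|^2/2$,
$$\mathbb E\big[W(\theta_{t+1})\mid\text{past}\big]\le W(\theta_t)\,\delta^{-m/2}\,e^{-\mu\delta g_t^2/D}.$$

Start at $a_2$, and stop when $\bar L\ge(1-\delta)\Delta L_2$. This happens no later than $T_2$. Before stopping, the iterate stays a fixed distance to the right of $b$. For small $D$, the right side above is then at most $W(\theta_t)$ unless $\theta_t$ is within $O(\sqrt D)$ of $a_2$. In that case it is at most a constant $C'$ independent of $D$. Optional stopping gives, for every $n$,
$$\mathbb P(T_2\le n)\le(1+C'n)\exp\Big(-\frac{\mu(1-\delta)\Delta L_2}{D}\Big).$$
So $\gamma_2\le\exp(-(1-O(\delta))\Delta L_2/D)$ for small $D$.

None of the smallness conditions on $D$ depends on the method. Choosing $\delta$ small in terms of $\varepsilon$ proves part 2. ∎

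### A.5 Proof of Proposition 2

The loss $L(\sqrt k\,\theta)$ is $k\beta$-smooth and has the same depths as $L$. By Theorem 3.1, its effective barrier is strictly below $\Delta L_i$. By Theorem 3.2, the effective barrier for $k'$ is at least $(1-k'\kappa/4)\Delta L_i$, which is larger when $k'$ is small. Proposition 1 gives part 1. Letting $k'\to0$ also shows that the constant $1$ in $V_i<\Delta L_i$ is optimal.

The same two theorems give
$$V_2-V_1<\Delta L_2-\Big(1-\frac\kappa4\Big)\Delta L_1=\frac\kappa4\Delta L_1-\big(L(a_2)-L(a_1)\big),$$
and likewise with the indices exchanged. With Proposition 1, this proves the upper bounds in parts 2 and 3.

For optimality, apply Theorem 3.3 to (1), with $q=m=\Lambda=1$ and $\Delta L_2=(1-r)\Delta L_1$. Since $\mathcal F$ is finite, one loss satisfies both rate bounds along a sequence $D\to0$. By Proposition 1, this loss has
$$V_1\le\Big(1-\frac\kappa4+\varepsilon\Big)\Delta L_1,\qquad V_2\ge(1-\varepsilon)(1-r)\Delta L_1 .$$
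The first inequality shows that the constant in Theorem 3.2 is optimal. Together they give
$$V_2-V_1\ge\Big(\frac\kappa4-r-2\varepsilon\Big)\Delta L_1 .$$
Taking $r=0$ and $\varepsilon\to0$ completes part 2. Taking $2\varepsilon<\kappa/4-r$ completes part 3. ∎
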